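# A short proof of the convergence orders of SUMT extrapolations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dussault showed that, in the log barrier and quadratic loss variants of SUMT (*Sequential Unconstrained Minimization Technique*), a Taylor predictor of order $k\ge2$ attains the limiting convergence order $\frac{k+1}{2}$ without Newton corrections. We give one short proof for both variants and their mixture. The result is local: it assumes $\mathcal C^{k+2}$ data and a regular, strictly complementary solution satisfying the second order sufficient conditions.**

**The proof writes the penalized gradient as a fixed smooth function of $x$, $\rho$ and the active constraints divided by the parameter $\rho$. The key estimate is then Lipschitz continuity. Under the same assumptions, this formula also gives the orders of the exact and inexact predictor-corrector schemes.**

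**Finally, an example shows that the Shamanskii approximation proposed alongside these results can fail for the log barrier, and we supply a version that works.**

## I. Introduction

Our subject is the nonlinear program

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g_i(x)\le0\ \ (i\in\mathcal I),\qquad g_i(x)=0\ \ (i\in\mathcal E). \tag{1}
$$

Inequalities are treated by a log barrier and equalities by a quadratic loss, with a common parameter $\rho\to0$. The interior variant of SUMT is the case $\mathcal E=\emptyset$, and the exterior variant is the case $\mathcal I=\emptyset$.

Extrapolation along the trajectory of sub-problem solutions goes back to Fiacco and McCormick [8]. A first order predictor followed by one Newton correction has two-step limiting order $\frac43$ in the interior case and $2$ in the exterior case [3]. Mixed penalties are studied in [2], and high order predictors for the quadratic loss in [6]. The main result of Dussault [7] is that, under the standard assumptions (A) below, a predictor of order $k\ge2$ alone has limiting order $\frac{k+1}2$ in both variants. That paper also gives the orders of inexact predictor-corrector schemes. Heeman and Forsgren [9] reach higher orders with a primal-dual method, whose stopping test does not involve the penalized gradient.

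The argument in [7] imports a trajectory theorem from [3] and then separates the two variants. It bounds the predictor's residual twice, by expanding differences of multiplier estimates, and the barrier case needs lower bounds on the constraint values. It bounds the Newton direction by rewriting a primal-dual system for the barrier, and by reference to [4] for the quadratic loss.

We keep Dussault's plan of following a smooth trajectory and bounding the new residual, but replace these calculations by the single identity Eq.(3). The residual bound becomes a Lipschitz estimate, strict feasibility comes with it, and no primal-dual Newton system is needed. The only results we import are the implicit function theorem and Taylor's formula. The main theorem needs only Sections II and III.

The quotient $g/\rho$ is not new. It is the classical multiplier estimate for the quadratic loss, and penalties of the form $\rho\,\theta(g/\rho)$ were studied by Auslender, Cominetti and Haddou [1] and by Dussault [5]. Our contribution is to use this quotient as the unknown for the barrier as well, which shortens and merges the proofs of [7].

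## II. SUMT trajectories in scaled form

### A. Barrier and quadratic loss

The sub-problems minimize

$$
\phi(x,\rho)=f(x)-\rho\sum_{i\in\mathcal I}\log(-g_i(x))+\frac1{2\rho}\sum_{i\in\mathcal E}g_i(x)^2,
$$

and we write $\Phi=\nabla_x\phi$. Let $x^*$ be a Karush–Kuhn–Tucker point of Eq.(1) with multipliers $y^*$. Let $\mathcal A\supseteq\mathcal E$ index the constraints active at $x^*$, and put $h=(g_i)_{i\in\mathcal A}$, with Jacobian matrix $\nabla h$. We fix $k\ge1$ and assume the following throughout.

**(A)** The functions $f$ and $g$ are $\mathcal C^{k+2}$ near $x^*$. The matrix $A=\nabla h(x^*)$ has full row rank, and $y_i^*>0$ for $i\in\mathcal A\cap\mathcal I$. The Hessian $H$ of $f+\sum y_i^*g_i$ at $x^*$ is positive definite on $\ker A$.

The constants in $\mathcal O(\cdot)$ never depend on the penalty parameters or on the iterates.

### B. Scaled constraints

For $s\in\mathbb R^{\mathcal A}$, put $\ell_i(s)=s_i$ if $i\in\mathcal E$ and $\ell_i(s)=-1/s_i$ if $i\in\mathcal A\cap\mathcal I$. Define

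$$
\Psi(x,s,\rho)=\nabla f(x)+\nabla h(x)^t\ell(s)-\rho\sum_{i\notin\mathcal A}\frac{\nabla g_i(x)}{g_i(x)}. \tag{2}
$$

Differentiating $\phi$ gives

$$
\boxed{\ \Phi(x,\rho)=\Psi\big(x,\ h(x)/\rho,\ \rho\big).\ } \tag{3}
$$

Define $s^*$ by $\ell(s^*)=y^*_{\mathcal A}$. Then $\Psi(x^*,s^*,0)=0$, and $s_i^*<0$ for the active inequalities.

Let $U$ be a small open ball centered at $(x^*,s^*)$. On $U$ we have $s_i<0$ for $i\in\mathcal A\cap\mathcal I$ and $g_i(x)<0$ for $i\notin\mathcal A$. Moreover, $\Psi$ has bounded continuous derivatives up to order $k+1$ on $U\times[-1,1]$. In particular, if $\rho>0$ and $(x,h(x)/\rho)\in U$, then $x$ satisfies all the inequalities strictly.

### C. Common properties

*Lemma 2.1:* If $U$ is small enough, there is a ball $V$ centered at $(0,0)$ such that, for $(\rho,r)\in V$, the system

$$
\Psi(x,s,\rho)=r,\qquad h(x)-\rho s=0 \tag{4}
$$

has exactly one solution $(x(\rho,r),s(\rho,r))$ in $U$. This solution is $\mathcal C^{k+1}$ in $(\rho,r)$, with bounded derivatives, and equals $(x^*,s^*)$ at $(0,0)$.

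*Proof:* At $(x^*,s^*,0)$, the Jacobian of Eq.(4) with respect to $(x,s)$ is

$$
\begin{pmatrix}H&A^tD\\A&0\end{pmatrix},
$$

where $D=\nabla\ell(s^*)$ is diagonal and positive. If $(u,v)$ is in its kernel, then $Au=0$ and $u^tHu=0$. Thus $u=0$, and then $v=0$. The implicit function theorem applies. ■

By Eq.(3), for $\rho>0$ and $(\rho,r)\in V$,

$$
x=x(\rho,r)\iff (x,h(x)/\rho)\in U\ \text{ and }\ \Phi(x,\rho)=r. \tag{5}
$$

We abbreviate $x_\sigma=x(\sigma,0)$ and $s_\sigma=s(\sigma,0)$.

*Lemma 2.2:* If $\sigma>0$ and $\|x-x_\sigma\|/\sigma$ are small enough, then $(x,h(x)/\sigma)\in U$ and

$$
\Phi(x,\sigma)=\mathcal O\big(\|x-x_\sigma\|/\sigma\big).
$$

*Proof:* Since $h$ is Lipschitz and $h(x_\sigma)/\sigma=s_\sigma$, the point $(x,h(x)/\sigma)$ is within $\mathcal O(\|x-x_\sigma\|/\sigma)$ of $(x_\sigma,s_\sigma)$. The latter tends to the center of $U$ and is a zero of $\Psi(\cdot,\cdot,\sigma)$. This function is Lipschitz on $U$ uniformly in $\sigma$, so Eq.(3) concludes. ■

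*Remark 2.1:* This is Lemma 4.1 of [7], where $\|x-x_\sigma\|/\sigma$ is only assumed bounded. For the quadratic loss our proof of the estimate covers that case, since $\Psi$ is affine in $s$. For the barrier, boundedness is not enough. Minimizing $x$ subject to $-x\le0$ gives $x_\sigma=\sigma$, while $\Phi(\sigma^2,\sigma)=1-1/\sigma$.

### D. Terminology

We say that $x$ is *accepted at $\rho$* if $(x,h(x)/\rho)\in U$ and $\|\Phi(x,\rho)\|\le\rho$. The second condition is the stopping test of [7]. Any fixed multiple of $\rho$ would serve equally well.

The first condition only localizes the iterate. Indeed, if $x\to x^*$ and $\rho\to0$ along points of the domain of $\phi$ that pass the test, then $\nabla h(x)^t\ell(h(x)/\rho)\to-\nabla f(x^*)$. The rank assumption then forces $h(x)/\rho\to s^*$.

For small $\rho$, Eq.(5) shows that the accepted points are the points $x(\rho,r)$ with $\|r\|\le\rho$. They satisfy $x-x^*=\mathcal O(\rho)$.

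A scheme has *limiting order $\beta$* if, for every $1<b<\beta$ and all small enough $\rho$, it maps each point accepted at $\rho$ to a point accepted at $\rho^+=\rho^b$. Its iterates then converge to $x^*$ with R-order at least $b$.

Given an accepted point $x=x(\rho,r)$ and $0<\rho^+\le\rho$, we join it to $x_{\rho^+}$ by a one-parameter curve, as in [6], [9]:

$$
\rho(t)=\rho+t(\rho^+-\rho),\qquad \xi(t)=x\big(\rho(t),(1-t)r\big).
$$

Put $\hat x^j=\xi^{(j)}(0)$ and $T_p(t)=x+\sum_{j=1}^p t^j\hat x^j/j!$. The *predictor of order $k$* is $T_k(1)$.

## III. High order predictors

*Theorem 3.1:* Assume (A). Let $x$ be accepted at $\rho$, let $0<\rho^+\le\rho$, and let $\hat x$ be the predictor of order $k$. If $\rho$ and $\rho^{k+1}/\rho^+$ are small enough, then $\hat x$ satisfies the inequalities strictly and

$$
\Phi(\hat x,\rho^+)=\mathcal O\big(\rho^{k+1}/\rho^+\big). \tag{6}
$$

For $k\ge2$, the predictor alone has limiting order $\frac{k+1}2$.

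*Proof:* The segment from $(\rho,r)$ to $(\rho^+,0)$ has length at most $2\rho$. Hence $\xi^{(k+1)}=\mathcal O(\rho^{k+1})$ on $[0,1]$ by Lemma 2.1, and Taylor's formula gives

$$
\hat x-x_{\rho^+}=\mathcal O(\rho^{k+1}). \tag{7}
$$

Lemma 2.2 yields $(\hat x,h(\hat x)/\rho^+)\in U$ and Eq.(6). If $\rho^+=\rho^b$ with $2b<k+1$, the bound in Eq.(6) is $o(\rho^+)$, so $\hat x$ is accepted at $\rho^+$. ■

## IV. Inexact predictor-corrector schemes

We next follow an approximate predictor by one approximate Newton step. Put $\nu=2$ if some inequality is active at $x^*$, and $\nu=1$ otherwise. Thus $\nu=1$ for the exterior variant.

*Lemma 4.1:* Let $\nabla_x\Phi(\hat x,\sigma)d+\Phi(\hat x,\sigma)=R$, and put $\delta=\|\hat x-x_\sigma\|+\|R\|$. If $\sigma>0$ and $\delta/\sigma$ are small enough, then $d=\mathcal O(\delta)$, the point $(\hat x+d,h(\hat x+d)/\sigma)$ lies in $U$, and

$$
\Phi(\hat x+d,\sigma)=R+\mathcal O(\delta^2/\sigma^\nu). \tag{8}
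$$

*Proof:* By Lemma 2.2 and Eq.(5), $\hat r=\Phi(\hat x,\sigma)$ is small and $\hat x=x(\sigma,\hat r)$. Let $K=\partial_rx(\sigma,\hat r)$, which is bounded. Differentiating $\Phi(x(\sigma,r),\sigma)=r$ and $h(x(\sigma,r))=\sigma s(\sigma,r)$ with respect to $r$ gives

$$
K=\nabla_x\Phi(\hat x,\sigma)^{-1},\qquad \nabla h(\hat x)K=\mathcal O(\sigma).
$$

As an inverse Hessian, $K$ is symmetric, so $K\nabla h(\hat x)^t=\mathcal O(\sigma)$. By Eq.(2) and Eq.(3),

$$
\hat r=\Psi(\hat x,s_\sigma,\sigma)+\nabla h(\hat x)^t\big[\ell(h(\hat x)/\sigma)-\ell(s_\sigma)\big]
=\mathcal O(\delta)+\nabla h(\hat x)^t\,\mathcal O(\delta/\sigma).
$$

Therefore $d=K(R-\hat r)=\mathcal O(\delta)$, and Lemma 2.2 applies along the whole segment from $\hat x$ to $\hat x+d$.

On this segment, differentiate Eq.(3) twice in $x$. Every term is $\mathcal O(1/\sigma)$ except $\sigma^{-2}\nabla^2_{ss}\Psi[\nabla h,\nabla h]$, which is $\mathcal O(\sigma^{-2})$ and vanishes when $\nu=1$. Taylor's formula gives Eq.(8). ■

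The different scales of the barrier Hessian along and across the constraints are well known; see [10]. Here they follow from differentiating Eq.(4). The term $R$ is not displayed in Lemmas 3.2 and 3.3 of [7]. It must be kept, but it does not change the orders.

*Theorem 4.2:* Assume (A) with $k=1$, and let $0<c\le a$. Suppose that the predictor satisfies $\hat x-x_{\rho^+}=\mathcal O(\rho^{1+a})$, and that the Newton system at $(\hat x,\rho^+)$ is solved with residual $R=\mathcal O(\rho^{1+c})$. If $\rho^+=\rho^b$ with

$$
1<b<\frac{2(1+c)}{\nu+1},
$$

then $\hat x+d$ is accepted at $\rho^+$ for all small enough $\rho$.

*Proof:* We have $\delta=\mathcal O(\rho^{1+c})=o(\rho^+)$. By Eq.(8),

$$
\|\Phi(\hat x+d,\rho^+)\|/\rho^+=\mathcal O\big(\rho^{1+c-b}+\rho^{2(1+c)-(\nu+1)b}\big),
$$

and both exponents are positive. ■

The two-step limiting orders are thus $\frac23(1+c)$ for the interior variant, provided $c>\frac12$, and $1+c$ for the exterior variant. By Eq.(7), an exact first order predictor and an exact Newton step allow $a=c=1$. This gives the orders $\frac43$ and $2$.

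## V. Computing the predictors

Writing $r=\tau\bar{\mathbf r}$ with $\bar{\mathbf r}$ fixed, the chain rule gives

$$
\hat x^p=\sum_{j=0}^p\binom pj\frac{\partial^px}{\partial\rho^{p-j}\partial\tau^j}(\rho^+-\rho)^{p-j}(-\tau)^j.
$$

These are the vectors of Theorem 5.1 in [7]. Their recurrence can be obtained without mixed partial derivatives.

*Proposition 5.1:* Under (A), for $x$ accepted at a small $\rho$ and $1\le p\le k$,

$$
\nabla_x\Phi(x,\rho)\,\hat x^p=-\frac{d^p}{dt^p}\Big[\Phi\big(T_{p-1}(t),\rho(t)\big)-(1-t)r\Big]_{t=0}.
$$

*Proof:* Keep $\rho$ fixed. Substitute $\xi(t)=T_{p-1}(t)+t^p\hat x^p/p!+o(t^p)$ into $\Phi(\xi(t),\rho(t))=(1-t)r$, and compare the coefficients of $t^p$. ■

The matrix is invertible, with inverse $\partial_rx$, and the right hand side involves only earlier terms. One factorization therefore serves all orders.

## VI. Shamanskii type steps

To avoid high derivatives, [7] proposes the iteration

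$$
\nabla_x\Phi(x,\rho)\,\check x^{p+1}+\Phi\Big(x+\sum_{i=1}^p\check x^i,\rho^+\Big)=0,\qquad p\ge0. \tag{9}
$$

Its Proposition 6.1 and Corollary 6.2 assert that two such steps match the second order predictor up to $\mathcal O(\rho^3)$ and leave a residual $\mathcal O(\rho^3/\rho^+)$. The analogue for more steps is conjectured. Section VII shows that both assertions fail for the barrier.

The remedy is to freeze the Jacobian of Eq.(4) instead. Such reuse is familiar in primal-dual methods [11]. Write $w=(x,s)$ and $F(w,\rho)=(\Psi(x,s,\rho),\,h(x)-\rho s)$. For $x$ accepted at $\rho$ and $0<\rho^+\le\rho$, put

$$
w^0=(x,h(x)/\rho),\qquad J=\nabla_wF(w^0,\rho),\qquad w^{j+1}=w^j-J^{-1}F(w^j,\rho^+).
$$

*Proposition 6.1:* Assume (A) with $k=1$, and fix $p\ge1$. The $x$-part of $w^p$ satisfies the conclusions of Theorem 3.1 with $p$ in place of $k$.

*Proof:* Let $w^+=(x_{\rho^+},s_{\rho^+})$. By Lemma 2.1 and its proof, $w^0-w^+=\mathcal O(\rho)$ and $J^{-1}$ is bounded. If $w^j-w^+=\mathcal O(\rho)$, the mean $\bar J$ of $\nabla_wF(\cdot,\rho^+)$ over the segment from $w^+$ to $w^j$ is $J+\mathcal O(\rho)$. Hence

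$$
w^{j+1}-w^+=J^{-1}(J-\bar J)(w^j-w^+)=\mathcal O(\rho\,\|w^j-w^+\|).
$$

By induction, $w^p-w^+=\mathcal O(\rho^{p+1})$. This replaces Eq.(7) in the proof of Theorem 3.1. ■

Eliminating $s$ from $J$ leaves $\nabla_x\Psi+\nabla_s\Psi\,\nabla h/\rho=\nabla_x\Phi(x,\rho)$, so the matrix to factorize is that of Eq.(9). The active set is also available, since $\mathcal A=\{i:|g_i(x)|\le\sqrt\rho\}$ at accepted points when $\rho$ is small.

## VII. A one-dimensional illustration

Minimize $x+x^2/2$ subject to $-x\le0$. Assumption (A) holds, and

$$
\Phi(x,\rho)=1+x-\rho/x,\qquad x_\rho=\tfrac12\big(\sqrt{1+4\rho}-1\big)=\rho-\rho^2+\cdots.
$$

Below, $\sim$ means that the ratio tends to one. The mean value theorem gives

$$
\Phi(u,\sigma)\sim(u-x_\sigma)/\sigma\qquad\text{whenever }u-x_\sigma=o(\sigma). \tag{10}
$$

We start from $x=x_\rho$ and take $\rho^+=\rho^b$.

*The order $\frac{k+1}2$ is sharp for this stopping test.* No derivative of $\rho\mapsto x_\rho$ vanishes at $0$, so the predictor's error has exact order $\rho^{k+1}$. By Eq.(10), the test fails for small $\rho$ when $\frac{k+1}2<b<k+1$. The same holds for the quadratic loss with the constraint $x=0$, where $x_\rho=-\rho/(1+\rho)$ and $\Phi(u,\sigma)=(1+1/\sigma)(u-x_\sigma)$.

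*The iteration Eq.(9) fails.* Return to the barrier and take $1<b<\frac32$. Since $\Phi$ is affine in $\rho$, we have $\check x^1=\hat x^1$, and so $x+\check x^1-x_{\rho^+}\sim\rho^2$. From Eq.(10) and $\nabla_x\Phi(x,\rho)\sim1/\rho$ we get $\check x^2\sim-\rho^3/\rho^+$, which dominates $\rho^2$. The point $u=x+\check x^1+\check x^2$ therefore satisfies

$$
u-x_{\rho^+}\sim-\frac{\rho^3}{\rho^+},\qquad \Phi(u,\rho^+)\sim-\frac{\rho^3}{(\rho^+)^2}.
$$

Both exceed the asserted bounds by an unbounded factor. Moreover, $|\Phi(u,\rho^+)|/\rho^+\to\infty$, so $u$ is rejected.

## VIII. Conclusion

Dividing the active constraints by $\rho$ isolates the only singularity of the penalized gradient. An error in $x$ is amplified by at most $\mathcal O(1/\rho^+)$ in the arguments of $\Psi$, and the stopping test costs a second factor $1/\rho^+$. This explains both the order $\frac{k+1}2$ and why it is the same for the two variants. Table I collects the results, whose first three rows are the superlinear orders reported in [7].

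TABLE I
LIMITING ORDERS PROVED UNDER ASSUMPTION (A)

| scheme | interior or mixed | exterior |
|---|---|---|
| predictor of order $k\ge2$ | $\frac{k+1}2$ | $\frac{k+1}2$ |
| predictor-corrector (two steps) | $\frac43$ | $2$ |
| inexact version (two steps, $c\le a$) | $\frac23(1+c)$, for $c>\frac12$ | $1+c$, for $c>0$ |
| $p\ge2$ steps of Section VI | $\frac{p+1}2$ | $\frac{p+1}2$ |
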